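# A SHORT PROOF OF THE LIMIT THEOREM FOR THE SLICED EXPECTED CONDITIONAL DIFFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the limit theorem for Yin and Yuan's test of independence between a nonconstant random vector with a finite first moment and a categorical variable with a fixed number $H\ge2$ of levels. The statistic is the conditional variance of a single Gaussian sum. Conditioning that sum in the opposite order gives the null limit by a Taylor expansion, without truncation, tightness, or U-statistic theory. The limit is a weighted sum of independent $\chi^2_{H-1}$ variables. It agrees with the $\chi^2_{H-1}$ law stated by Yin and Yuan if and only if the vector takes exactly two values. Their test nevertheless remains asymptotically valid at levels up to $0.215$.

*Key words and phrases:* Brownian motion, categorical variable, distance, independence, Laplace transform.

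## 1 Introduction

Tests of independence built from Euclidean distances are popular because they require few assumptions. The distance covariance (dCov) of Székely, Rizzo, and Bakirov (2007) compares a joint characteristic function with the product of its marginals. Yin and Yuan (2020) instead compared conditional and marginal characteristic functions, obtaining the expected conditional difference (ECD). For a categorical response, ECD is closely related to the distance components (DISCO) of Rizzo and Székely (2010), and it coincides with the Gini covariance of Dang et al. (2021). Ke and Yin (2020) developed a reproducing kernel version.

The main asymptotic result of Yin and Yuan (2020) is their Theorem 4.2, in the numbering of the preprint. It concerns a vector $\mathbf X$ with a finite first moment and a response with $H$ levels. It asserts that the normalized statistic converges to $\chi^2_{H-1}$ under independence and diverges under dependence. *The stated null law is incorrect unless $\mathbf X$ takes exactly two values.* We prove all three parts of the theorem under the original moment assumption, with the correct law. That the limit is a more general Gaussian quadratic form is already known from Rizzo and Székely (2010) and Dang et al. (2021).

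We know of three routes to limits of this kind. The first, used for dCov by Székely, Rizzo, and Bakirov (2007), studies the empirical characteristic process and truncates the integral near zero and infinity. Yin and Yuan describe their justification as parallel to this one. The second applies the theory of degenerate V-statistics. Dang et al. (2021) take this route for the present statistic under a second moment, and Lyons (2013) takes it for dCov under first moments; see also Edelmann (2026). The third, and the shortest to write, embeds the data in a Hilbert space and cites a central limit theorem there, as Diz-Castro, Febrero-Bande, and González-Manteiga (2026) do for kernel statistics. Each route reduces an infinite-dimensional problem to a finite-dimensional one and controls the remainder, either explicitly or within the cited theorem.

Our proof has no such step. We evaluate a Brownian motion at the observations and form one linear contrast. Given the data, the contrast is exactly normal, and its variance is the test statistic. Given the Brownian motion, it is a sum of small independent real variables. Equating the two resulting expressions for its characteristic function gives the limit. No central limit theorem is cited, and the spectral theorem is used only afterward, to rewrite the limit as a chi-square series.

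The ingredients are classical. The link between distances and Brownian motion comes from Székely and Rizzo (2009), and the embedding we use is described by Lyons (2013). Writing $e^{-s^2T/2}$ as a Gaussian expectation is the Hubbard–Stratonovich device; related linearizations occur in normal approximation in Hilbert space (Yurinskii (1982)). Donati-Martin and Yor (1991) conditioned in two orders to obtain identities in law for quadratic Brownian functionals. Our Taylor estimate is the usual one for weighted sums (Hájek and Šidák (1967)). The contribution here is to combine these into a proof of the limit theorem, which we have not seen done.

Section 2 recalls the index and its distance formula. Section 3 states the limit theorem, with examples in Section 3.1. Section 4 treats the level of the test, and Section 5 closes with some remarks. Complete proofs appear in the Supplementary Material, which follows Section 5.

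## 2 The index and its properties

Throughout, $\mathbf X\in\mathbb R^p$ has law $F$ and satisfies $\mathrm E|\mathbf X|<\infty$, and $\mathbf X'$ is an independent copy. Put $w(t)=(\tilde c_p|t|^{1+p})^{-1}$, where $\tilde c_p=\pi^{(1+p)/2}/\Gamma((1+p)/2)$, and write $\|g\|^2=\int_{\mathbb R^p}|g(t)|^2w(t)\,dt$. We use the classical integral (Székely, Rizzo, and Bakirov (2007, Lemma 1))

$$\int_{\mathbb R^p}(1-\cos t^Tx)\,w(t)\,dt=|x|,\qquad x\in\mathbb R^p. \tag{1}$$

By (1) and Tonelli's theorem, any law $P$ with characteristic function $f$ satisfies

$$G(P):=\iint|x-x'|\,P(dx)P(dx')=\int(1-|f|^2)\,w\,dt. \tag{2}$$

**Definition 2.1** *For a random vector $\mathbf Y$, let $F_{\mathbf Y}$ be the conditional law of $\mathbf X$ given $\mathbf Y$. Let $f_{\mathbf X}$ and $f_{\mathbf X|\mathbf Y}$ be the characteristic functions of $F$ and $F_{\mathbf Y}$. The squared ECD is*

$$\mathcal C^2(\mathbf X|\mathbf Y)=\mathrm E\|f_{\mathbf X|\mathbf Y}-f_{\mathbf X}\|^2 .$$

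The next statement contains Theorem 3.1 and Lemma 2.1 of Yin and Yuan (2020) for this weight. We reprove it to keep the argument self-contained.

**Theorem 2.1** *If $\mathrm E|\mathbf X|<\infty$, then $\mathcal C^2(\mathbf X|\mathbf Y)=G(F)-\mathrm E\,G(F_{\mathbf Y})$. This quantity vanishes if and only if $\mathbf X$ and $\mathbf Y$ are independent.*

In particular, $\Delta:=\mathcal C^2(\mathbf X|\mathbf X)=\mathrm E|\mathbf X-\mathbf X'|$, which is positive unless $\mathbf X$ is constant.

## 3 Slicing estimator

From now on, $Y$ takes the values $1,\dots,H$, each with positive probability, and $H\ge2$ is fixed. Let $(\mathbf X_k,Y_k)$, $k\ge1$, be independent and identically distributed (i.i.d.) copies of $(\mathbf X,Y)$. Let $n_y$ count the indices $k\le n$ with $Y_k=y$.

**Definition 3.1** *The statistics $\mathcal C_n^2(\mathbf X|Y)$ and $\mathcal C_n^2(\mathbf X|\mathbf X)$ are obtained by applying Definition 2.1 to the empirical law of the first $n$ pairs.*

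Write $F_n$ for the empirical law of $\mathbf X_1,\dots,\mathbf X_n$, and $F_{n,y}$ for that of slice $y$. Theorem 2.1 gives $\mathcal C_n^2(\mathbf X|\mathbf X)=G(F_n)$ and

$$\mathcal C_n^2(\mathbf X|Y)=G(F_n)-\sum_{y=1}^H\frac{n_y}{n}\,G(F_{n,y}). \tag{3}$$

Empty slices are omitted, and a ratio $0/0$ is read as zero.

**Lemma 3.1** *If $\mathrm E|\mathbf X|<\infty$, then $\mathcal C_n^2(\mathbf X|Y)\to\mathcal C^2(\mathbf X|Y)$ and $\mathcal C_n^2(\mathbf X|\mathbf X)\to\Delta$ almost surely.*

To describe the limit, we construct Lévy's Brownian motion on $\mathbb R^p$. View the complex functions with $\|g\|<\infty$ as a real separable Hilbert space, with inner product $\langle g,h\rangle=\mathrm{Re}\int g\bar h\,w\,dt$. Let $\phi(x)$ be the function $t\mapsto e^{it^Tx}-1$. By (1),

$$\|\phi(x)-\phi(x')\|^2=2|x-x'|,\qquad \phi(0)=0. \tag{4}$$

Take any orthonormal basis $(e_j)$ and i.i.d. standard normal variables $(\xi_j)$, independent of everything else. Set

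$$W(x)=\sum_j\xi_j\langle\phi(x),e_j\rangle,$$

with $W(x)=0$ where the series diverges. For each $x$, the terms are independent and centered with summable variances, so the series converges almost surely and in mean square. Thus $W$ is a jointly measurable centered Gaussian field, and (4) gives

$$\mathrm E\,W(x)W(x')=|x|+|x'|-|x-x'|. \tag{5}$$

Conditioning on $W$ will mean conditioning on $(\xi_j)$. Because $\mathrm E\,W(\mathbf X)^2=2\,\mathrm E|\mathbf X|<\infty$, the random variable

$$V=\mathrm{Var}\{W(\mathbf X)\mid W\}$$

is almost surely finite.

**Theorem 3.1** *(Weak convergence) Suppose that $\mathbf X$ is nonconstant and $\mathrm E|\mathbf X|<\infty$. Let $Q=(V_1+\dots+V_{H-1})/\Delta$, where the $V_r$ are independent copies of $V$. As $n\to\infty$, the following hold.*

1. *Under independence of $\mathbf X$ and $Y$, $\;n\mathcal C_n^2(\mathbf X|Y)\xrightarrow{D}\mathcal C^2(\mathbf X|\mathbf X)\,Q$.*
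2. *Under independence, $\;n\mathcal C_n^2(\mathbf X|Y)/\mathcal C_n^2(\mathbf X|\mathbf X)\xrightarrow{D}Q$.*
3. *Under dependence, $\;n\mathcal C_n^2(\mathbf X|Y)/\mathcal C_n^2(\mathbf X|\mathbf X)\to\infty$ almost surely.*

For constant $\mathbf X$, both empirical statistics are identically zero, so nothing is lost by excluding that case. The next result puts the limit in its familiar form.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $\lambda_j\ge0$ be the eigenvalues of the covariance operator of $\phi(\mathbf X)$. Then $\sum_j\lambda_j=\Delta$, and*

$$Q\overset{D}{=}\sum_j\frac{\lambda_j}{\Delta}\,Q_j,\qquad Q_j\ \text{i.i.d. }\chi^2_{H-1}.$$

*In particular, $\mathrm EQ=H-1$. Moreover, $Q\sim\chi^2_{H-1}$ if and only if the support of $\mathbf X$ has exactly two points.*

### 3.1 Special distributions

Two cases can be checked against the classical theory of contingency tables. In both, $\mathbf X$ is independent of $Y$ and its distinct values are at distance one. Let $\hat q_v$ and $\hat q_{v|y}$ be the overall and within-slice frequencies of the value $v$. Then $G(F_n)=1-\sum_v\hat q_v^2$, and (3) becomes

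$$n\mathcal C_n^2(\mathbf X|Y)=\sum_y n_y\sum_v(\hat q_{v|y}-\hat q_v)^2 .$$

**Bernoulli distribution.** The normalized statistic is exactly Pearson's statistic for a $2\times H$ table. Its limit is $\chi^2_{H-1}$.

**Uniform distribution on three equidistant points.** Let $\mathbf X$ be uniform on the vertices of a unit equilateral triangle. Then $\hat q_v\to1/3$ and $\Delta=2/3$. The normalized statistic is therefore asymptotically half of Pearson's statistic for a $3\times H$ table, and its limit is $\chi^2_{2(H-1)}/2$. This agrees with Theorem 3.2, since $\lambda_1=\lambda_2=1/3$. The variance of this limit is $H-1$, whereas that of $\chi^2_{H-1}$ is $2(H-1)$. Hence the originally stated law fails even for bounded $\mathbf X$.

## 4 Testing procedure

Let $\chi^2_{H-1}(1-\alpha)$ denote the $(1-\alpha)$-quantile of $\chi^2_{H-1}$. Yin and Yuan (2020) proposed it as a conservative critical value, and this proposal survives the correction.

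**Corollary 4.1** *Under the assumptions of Theorem 3.1, let $0<\alpha\le0.215$. The test that rejects when*

$$n\mathcal C_n^2(\mathbf X|Y)/\mathcal C_n^2(\mathbf X|\mathbf X)\ge\chi^2_{H-1}(1-\alpha)$$

*has limiting rejection probability at most $\alpha$ under independence, and equal to one under any fixed dependent law.*

The proof uses two published tail inequalities, stated in Section S5. Neither is needed for Theorems 3.1 and 3.2.

## 5 Conclusion

The null limit of the sliced ECD follows from computing one characteristic function in two ways. The proof uses only two facts about the labels: they are independent of the $\mathbf X$-sample, and every slice size tends to infinity. Parts 1 and 2 of Theorem 3.1 therefore also hold for unbalanced fixed designs with growing groups, and for slices cut at fixed sample quantiles of a continuous scalar response independent of $\mathbf X$. We have not treated a growing number of slices or the kernel estimator of Yin and Yuan (2020).

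## Supplementary Material

### S1 Proof of Theorem 2.1

Since $\mathrm Ef_{\mathbf X|\mathbf Y}(t)=f_{\mathbf X}(t)$,

$$\mathrm E|f_{\mathbf X|\mathbf Y}-f_{\mathbf X}|^2=(1-|f_{\mathbf X}|^2)-\mathrm E(1-|f_{\mathbf X|\mathbf Y}|^2).$$

The last term lies between zero and $1-|f_{\mathbf X}|^2$, whose integral against $w$ is $G(F)<\infty$. Integrating and using (2) proves the formula.

Characteristic functions are continuous and $w>0$. Hence the index vanishes exactly when $f_{\mathbf X|\mathbf Y}=f_{\mathbf X}$ almost surely. This says that $F_{\mathbf Y}=F$ almost surely, which is independence. ∎

### S2 Proof of Lemma 3.1

Let $f_n$ be the characteristic function of $F_n$. By the strong law and Fubini's theorem, with probability one, $f_n(t)\to f_{\mathbf X}(t)$ for almost every $t$. Because $|1-f_n|^2\ge0$,

$$0\le1-|f_n|^2\le2(1-\mathrm{Re}f_n).$$

By (1) and the strong law, the integrals of these upper bounds converge almost surely to the integral of their limit:

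$$\int2(1-\mathrm{Re}f_n)\,w\,dt=\frac2n\sum_{k=1}^n|\mathbf X_k|\longrightarrow2\,\mathrm E|\mathbf X|=\int2(1-\mathrm{Re}f_{\mathbf X})\,w\,dt.$$

Dominated convergence with varying bounds (Pratt (1960)) and (2) now give $G(F_n)\to G(F)$.

An average over slice $y$ is a ratio of two sample means, so it converges almost surely to the corresponding conditional mean. The same argument thus gives $G(F_{n,y})\to G(F_y)$. Finally, use $n_y/n\to P(Y=y)$, (3), and Theorem 2.1. ∎

### S3 Proof of Theorem 3.1

*Part 1.* Put $d=H-1$ and $T_n=n\mathcal C_n^2(\mathbf X|Y)$. Condition on the whole label sequence. By independence, the $\mathbf X_k$ are still i.i.d. with law $F$. Almost surely $\min_yn_y\to\infty$, so we may treat the labels as fixed with this property and take $n$ large enough that no slice is empty.

The vectors in $\mathbb R^n$ that are constant on slices and sum to zero form a space of dimension $d$. Write an orthonormal basis of it as the columns of an $n\times d$ matrix, with rows $a_1^T,\dots,a_n^T$. The orthogonal projection onto this space has entries

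$$a_k^Ta_l=\mathbf 1(Y_k=Y_l)/n_{Y_k}-1/n .$$

Consequently,

$$\sum_ka_k=0,\qquad\sum_ka_ka_k^T=I_d,\qquad\max_k|a_k|^2\le\frac1{\min_yn_y}\to0, \tag{6}$$

and (3) reads $T_n=-\sum_{k,l}a_k^Ta_l\,|\mathbf X_k-\mathbf X_l|$.

Let $\mathbf W=(W_1,\dots,W_d)^T$ consist of independent copies of $W$, independent of the data, and let $V_r=\mathrm{Var}\{W_r(\mathbf X)\mid\mathbf W\}$. Fix $s\in\mathbb R$ and consider

$$L_n=\sum_{k=1}^na_k^T\mathbf W(\mathbf X_k).$$

**Given the data,** $L_n$ is centered normal. By (5) and $\sum_ka_k=0$, its variance is

$$\sum_{k,l}a_k^Ta_l\big(|\mathbf X_k|+|\mathbf X_l|-|\mathbf X_k-\mathbf X_l|\big)=T_n .$$

Therefore

$$\mathrm Ee^{isL_n}=\mathrm Ee^{-s^2T_n/2}. \tag{7}$$

**Given $\mathbf W$,** the vectors $\mathbf W(\mathbf X_k)$ are i.i.d. in $\mathbb R^d$. Almost surely they have a finite covariance matrix $\Sigma$, and $\mathrm{tr}\,\Sigma=V_1+\dots+V_d$. Centering them leaves $L_n$ unchanged, since $\sum_ka_k=0$. The characteristic function $\psi$ of the centered vector satisfies

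$$\psi(u)=e^{-u^T\Sigma u/2}+o(|u|^2)\qquad(u\to0),$$

by Taylor's formula. By (6), $\sum_ka_k^T\Sigma a_k=\mathrm{tr}\,\Sigma$ and $\sum_k|a_k|^2=d$. For numbers of modulus at most one, $|\prod z_k-\prod z_k'|\le\sum|z_k-z_k'|$. Since $\max_k|a_k|\to0$, we obtain

$$\Big|\mathrm E(e^{isL_n}\mid\mathbf W)-e^{-s^2\mathrm{tr}\,\Sigma/2}\Big|\le\sum_k\Big|\psi(sa_k)-e^{-s^2a_k^T\Sigma a_k/2}\Big|=o(1)\sum_k|a_k|^2\to0 .$$

Now average over $\mathbf W$, and then over the labels. By (7) and bounded convergence,

$$\mathrm Ee^{-s^2T_n/2}\longrightarrow\mathrm Ee^{-s^2(V_1+\dots+V_d)/2}\qquad\text{for every }s .$$

For finite nonnegative random variables, pointwise convergence of Laplace transforms implies convergence in distribution (Feller (1971, Section XIII.1)). Hence $T_n\xrightarrow{D}V_1+\dots+V_d=\Delta Q$.

*Part 2.* Combine part 1 with Lemma 3.1 and Slutsky's theorem.

*Part 3.* By Lemma 3.1 and Theorem 2.1, the ratio $\mathcal C_n^2(\mathbf X|Y)/\mathcal C_n^2(\mathbf X|\mathbf X)$ converges almost surely to $\mathcal C^2(\mathbf X|Y)/\Delta>0$. Multiply by $n$. ∎

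### S4 Proof of Theorem 3.2

By (4), the covariance operator of $\phi(\mathbf X)$ has trace $\frac12\mathrm E\|\phi(\mathbf X)-\phi(\mathbf X')\|^2=\Delta$. It is positive with finite trace, so it has an orthonormal eigenbasis. Theorem 3.1 holds for every basis and weak limits are unique, so we may build $W$ from this one.

The variables $Z_j=\langle\phi(\mathbf X)-\phi(\mathbf X'),e_j\rangle$ are then centered and uncorrelated, with variances $2\lambda_j$. For almost every $(\xi_j)$, we have $\sum_j\lambda_j\xi_j^2<\infty$ and, by Fubini's theorem,

$$W(\mathbf X)-W(\mathbf X')=\sum_j\xi_jZ_j\quad\text{for almost every }(\mathbf X,\mathbf X').$$

For such $(\xi_j)$, this orthogonal series also converges in mean square. Hence

$$V=\tfrac12\,\mathrm E\big[\{W(\mathbf X)-W(\mathbf X')\}^2\mid W\big]=\sum_j\lambda_j\xi_j^2 .$$

Adding $H-1$ independent copies gives the stated series.

It follows that $\mathrm{Var}\,Q=2(H-1)\sum_j(\lambda_j/\Delta)^2$. This is less than $2(H-1)$ unless exactly one eigenvalue is nonzero, in which case $Q\sim\chi^2_{H-1}$. As $\mathbf X$ is nonconstant, exactly one eigenvalue is nonzero if and only if $\phi(\mathbf X)$ is concentrated on a line.

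This holds when the support has two points. Conversely, if it holds, then by continuity $\phi$ maps the whole support into that line. Suppose that the support contains three distinct points, labeled so that $\phi(x_2)$ lies between $\phi(x_1)$ and $\phi(x_3)$. By (4),

$$|x_1-x_3|^{1/2}=|x_1-x_2|^{1/2}+|x_2-x_3|^{1/2}.$$

Squaring contradicts the triangle inequality. ∎

The same two-point condition appears in Lyons (2013, Proposition 2.3), as the equality case of a bound on the distance variance.

### S5 Proof of Corollary 4.1

Put $d=H-1$ and $x=\chi^2_d(1-\alpha)$. Let $Q_j$ be i.i.d. $\chi^2_d$, and let $\mu_1,\dots,\mu_m\ge0$ sum to one. The inequality

$$P\Big(\sum_{j\le m}\mu_jQ_j>x\Big)\le P(\chi^2_d>x)=\alpha \tag{8}$$

is known in two cases:

- when $d=1$ and $\alpha\le0.215$ (Székely and Bakirov (2003));
- for any $d$ when $x>d+1$ (Roosta-Khorasani, Székely, and Ascher (2015), Theorem 2 of the arXiv version, with shape $d/2$ and rate $1/2$).

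The second case covers every $d\ge2$ once we show that $\pi_d:=P(\chi^2_d>d+1)>0.215$. We have $\pi_2=e^{-3/2}>0.22$ and $\pi_3>0.26$. Let $g$ be the $\chi^2_{d+2}$ density, which decreases on $[d,\infty)$. Integration by parts gives $P(\chi^2_{d+2}>u)=P(\chi^2_d>u)+2g(u)$, so

$$\pi_{d+2}-\pi_d=2g(d+1)-\int_{d+1}^{d+3}g(u)\,du>0 .$$

Thus (8) holds for all $d\ge1$, and it remains true if the weights sum to less than one. Applying it to the increasing partial sums in Theorem 3.2 gives $P(Q>x)\le\alpha$. The law of $Q$ has no atoms, because $Q$ has an independent summand with a density. Parts 2 and 3 of Theorem 3.1 now give the two claims. ∎

## References

Dang, X., Nguyen, D., Chen, Y. and Zhang, J. (2021). A new Gini correlation between quantitative and qualitative variables. *Scand. J. Statist.* **48**, 1314-1343. arXiv:1809.09793.

Diz-Castro, D., Febrero-Bande, M. and González-Manteiga, W. (2026). Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104.

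Donati-Martin, C. and Yor, M. (1991). Fubini's theorem for double Wiener integrals and the variance of the Brownian path. *Ann. Inst. H. Poincaré Probab. Statist.* **27**, 181-200.

Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. 2nd Edition. Wiley, New York.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press, New York.

Ke, C. and Yin, X. (2020). Expected conditional characteristic function-based measures for testing independence. *J. Amer. Statist. Assoc.* **115**, 985-996.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**, 3284-3305.

Pratt, J. W. (1960). On interchanging limits and integrals. *Ann. Math. Statist.* **31**, 74-77.

Rizzo, M. L. and Székely, G. J. (2010). DISCO analysis: A nonparametric extension of analysis of variance. *Ann. Appl. Statist.* **4**, 1034-1055.

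Roosta-Khorasani, F., Székely, G. J. and Ascher, U. M. (2015). Assessing stochastic algorithms for large scale nonlinear least squares problems using extremal probabilities of linear combinations of gamma random variables. *SIAM/ASA J. Uncertain. Quantif.* **3**, 61-90. arXiv:1404.0122.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Relat. Fields* **126**, 184-202.

Székely, G. J. and Rizzo, M. L. (2009). Brownian distance covariance. *Ann. Appl. Statist.* **3**, 1236-1265.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769-2794.

Yin, X. and Yuan, Q. (2020). A new class of measures for testing independence. *Statist. Sinica* **30**, 2131-2154. Preprint SS-2017-0538.

Yurinskii, V. V. (1982). On the accuracy of normal approximation of the probability of hitting a ball. *Theory Probab. Appl.* **27**, 280-289.
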